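# Lower Bounds and Logarithmic Step Size Schedules for the Equivariant Strong-Uncorrelating Algorithm in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equivariant algorithm of Douglas, Eriksson and Koivunen computes the strong-uncorrelating transform from given covariance and pseudo-covariance matrices. It slows down as the smallest gap $\delta$ between circularity coefficients shrinks. This paper studies how much of the slowdown can be removed by scalar gains chosen in advance. When the covariance and pseudo-covariance terms share a step size, contracting the interference near a solution takes $\Theta(\delta^{-1/2})$ iterations with the best deterministic schedule, and $\Omega(\delta^{-\theta/2})$ iterations with any random schedule that succeeds with probability $\theta$. With separate step sizes, a random schedule needs only $O(\log(1/\delta))$ iterations, provided that the dimension and failure probability are fixed and the circularity coefficients are bounded away from zero. Under the same conditions, the transform is reached from a random start, up to order and sign, in a number of iterations logarithmic in $1/\delta$ and in the condition number of the mixture. At fixed small accuracy, this number is optimal up to a constant factor.

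## 1 Introduction

Non-circular complex sources can often be separated using second-order statistics alone. Let $x=As$, where $A$ is an invertible complex $m\times m$ matrix, $m\ge2$, and $s$ contains independent zero-mean, unit-variance sources. The covariance and pseudo-covariance of $x$ can be written as

$$R=AA^H,\qquad P=A\Lambda A^T, \tag{1}$$

where $\Lambda$ is the diagonal matrix of circularity coefficients $\lambda_i\in[0,1]$. A strong-uncorrelating transform is a matrix $W$ with $WRW^H=I$ and $WPW^T=\Lambda$. It separates the sources when the $\lambda_i$ are distinct [2,3].

In [1], Douglas, Eriksson and Koivunen extended the method of [4] to obtain the recursion

$$W\leftarrow W+\mu\left(I-WRW^H-\operatorname{tri}[WPW^T]\right)W, \tag{2}$$

where $\operatorname{tri}$ sets the entries above the diagonal to zero. The recursion keeps one matrix as its state, performs no division or factorization, and never estimates a circularity coefficient. Its behavior depends on $A$ only through the initial value of $WA$. For distinct positive coefficients, a row-scaled strong-uncorrelating transform is locally stable. It is remarked in [1] that the speed still depends on $\Lambda$. In fact, a constant step size needs on the order of $1/\delta$ iterations when two coefficients differ by $\delta$.

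Earlier work suggests that better step sizes should reduce this count to $\delta^{-1/2}$. Chebyshev step sizes [5] and random step sizes [6] give square-root accelerations for quadratic and separable convex problems, respectively. Accelerated eigenvector methods have a square-root dependence on the gap [7,8]. Two step sizes have been used for streaming generalized eigenvector problems [9], with polynomial dependence on the gap. Logarithmic or polylogarithmic dependence is available from more elaborate eigensolvers, which use auxiliary matrices together with tests or recursion [10,11]. Predetermined polynomial iterations are very effective for whitening [12,13], but whitening leaves the separating rotation undetermined.

This paper shows that the square root is the exact limit of local acceleration for (2), and that the limit is caused by the use of one step size for two terms. Separate step sizes give an exponential improvement when the dimension is fixed and the coefficients are bounded away from zero. To our knowledge, no logarithmic bound was previously known for this recursion under any choice of gains. Throughout, $R$ and $P$ are fixed and arithmetic is exact. All proofs are in the Appendix.

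## 2 A Lower Bound for Schedules with One Step Size

Give each term of (2) its own real gain:

$$W\leftarrow\left(\alpha_kI-\mu_kWRW^H-\nu_k\operatorname{tri}[WPW^T]\right)W. \tag{3}$$

The recursion remains equivariant, since $C=WA$ obeys

$$C\leftarrow\left(\alpha_kI-\mu_kCC^H-\nu_k\operatorname{tri}[C\Lambda C^T]\right)C. \tag{4}$$

A *schedule* of length $N$ is a possibly random list of $N$ triples $(\alpha_k,\mu_k,\nu_k)$, chosen independently of $A$ and $\Lambda$. It is *tied* if $\mu_k=\nu_k$ for all $k$. Every step size sequence for (2) is a tied schedule.

Fix $\lambda_0\in(0,1/2]$. Let $\mathcal L(\delta)$ be the set of $\Lambda$ with entries in $[\lambda_0,1]$ and $\lambda_i-\lambda_{i+1}\ge\delta$ for $1\le i<m$. A schedule may depend on $m$, $\lambda_0$, $\delta$ and the other parameters of the guarantee required of it.

We first measure performance locally, as in [1]. For each permutation matrix $\Pi$, the matrix $C_\Pi=\Pi(I+\Lambda)^{-1/2}$ gives a separating stationary point of (2). If row $i$ of $\Pi$ has its nonzero entry in column $\sigma(i)$, define the interference

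$$\iota_\Pi(C)=\max_i\max_{j\ne\sigma(i)}|C_{ij}|/|C_{i\sigma(i)}|.$$

Let $F$ be the composition of the $N$ updates (4). The *local interference gain* is

$$\rho(\Lambda)=\min_\Pi\ \limsup_{C\to C_\Pi,\ \iota_\Pi(C)>0}\frac{\iota_\Pi(F(C))}{\iota_\Pi(C)}, \tag{5}$$

where the limit superior is taken to be infinite if $F(C_\Pi)$ is singular. Thus every schedule is judged at the output order most favorable to it.

**Theorem 1.** *Let $0<\delta\le1/(24m)$, $0<\varepsilon<1/2$ and $0<\theta\le1$. If a tied schedule of length $N$ satisfies $\Pr\{\rho(\Lambda)\le\varepsilon\}\ge\theta$ for every $\Lambda\in\mathcal L(\delta)$, then*

$$N\ge\frac12\left((24\delta)^{-\theta/2}-1\right)\ln\frac1{2\varepsilon}.$$

*Conversely, a deterministic step size sequence for (2) of length $O(\delta^{-1/2}\log(1/\varepsilon))$ gives $\rho(\Lambda)\le\varepsilon$ on all of $\mathcal L(\delta)$.*

**Remark.** The lower bound allows negative and arbitrarily large gains. It holds because a tied schedule can only rescale $C_\Pi$ by a scalar that does not depend on $\Lambda$. Its linearization is therefore a polynomial of degree at most $N$ in the numbers $1/(1+\lambda_i)$.

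## 3 Logarithmic Schedules with Two Step Sizes

Separate step sizes let the output scales move relative to one another. The next theorem shows the effect of this freedom under the same criterion as in Theorem 1.

**Theorem 2.** *For every $m$, $\lambda_0$ and $p\in(0,1)$ there is a constant $K$ with the following property. For all $\delta,\varepsilon\in(0,1/2]$, there is a random schedule with gains in $[-4,4]$ and length at most $K\log(1/(\delta\varepsilon))$ such that $\Pr\{\rho(\Lambda)\le\varepsilon\}\ge1-p$ for every $\Lambda\in\mathcal L(\delta)$.*

The improvement does not require a start near a solution.

**Theorem 3.** *For every $m$, $\lambda_0$ and $p\in(0,1)$ there is a constant $K$ with the following property. For all $\delta,\varepsilon\in(0,1/2]$ and $\kappa\ge1$, there is a random schedule with gains in $[-4,4]$ and length*

$$N\le K\log\frac{\kappa}{\delta\varepsilon}$$

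*for which the following holds. Let $\Lambda\in\mathcal L(\delta)$, let the singular values of $A$ lie in $[1/\kappa,1]$, and let $W(0)$ be a Haar-distributed unitary matrix independent of the schedule. Then, with probability at least $1-p$,*

$$\|W(N)A-\Pi\|_F\le\varepsilon\quad\text{for some signed permutation matrix }\Pi. \tag{6}$$

Both schedules are built from scalings $(\alpha,0,0)$ and the steps

$$\mathsf R_\eta=(1+\eta,\eta,0),\qquad \mathsf P_\eta=(1+\eta,0,\eta),\qquad \mathsf T=(3,4,0).$$

The schedule of Theorem 3 has the seven stages below. Here $O$ is a real orthogonal matrix, and each $\eta$ is a small constant that may differ between stages.

| Stage | Steps | Approximate result |
|---|---|---|
| 1 | Repeated $\mathsf R_{1/2}$ | $C$ is unitary |
| 2 | Repeated $\mathsf P_\eta$ | $C\Lambda C^T=I$ |
| 3 | A repeated block of $\mathsf R_\eta$ and $\mathsf P_{1/2}$ steps, then repeated $\mathsf P_{1/2}$ | $C=O\Lambda^{-1/2}$ |
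| 4 | A random scaling, then repeated $\mathsf T$ | $C=O\operatorname{diag}(g_i)$ |
| 5 | Repeated $\mathsf R_{-1}$ | $C=O\operatorname{diag}(g_i^\omega)$ |
| 6 | Repeated $\mathsf P_\eta$ | $C=\Pi\Lambda^{-1/2}$ |
| 7 | A scaling, then repeated $\mathsf R_{1/2}$ | $C=\Pi$ |

Stages 1–3 store the unknown coefficients in the singular values of $C$, at a speed that does not depend on the gap. Stage 4 applies the chaotic map $\sin\phi\mapsto\sin3\phi$ to these values. After $\log_3(1/\delta)+O(1)$ steps, the numbers $|g_i|$ are likely to differ by a constant. Stages 5 and 6 then solve an eigenvector problem with a constant gap.

**Remark.** The step $\mathsf R_{1/2}$ is the Newton–Schulz iteration [12], and Stages 5 and 6 are a form of orthogonal iteration [14]. The idea of separating close eigenvalues by a large random multiple of their phases is used by Ben-Or and Eldar [10]. The work here lies in carrying out these operations with the three terms of (3) and no state other than $W$.

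**Remark.** The constant $K$ comes partly from a compactness argument, and no polynomial dependence on $m$ is claimed. Unlike (2), these schedules do not sort the outputs by circularity. The order can be read from the diagonal of $WPW^T$ when $\varepsilon$ is small compared with $\delta$.

## 4 A Lower Bound for All Schedules

No choice of gains improves the order of the dependence on $\delta$ and $\kappa$ in Theorem 3.

**Theorem 4.** *Let $0<\delta\le1/(24m)$ and $\varepsilon\le1/(32m)$. Consider any schedule of length $N$ and any initial matrix $W(0)$, with a joint distribution that does not depend on $A$ or $\Lambda$. Suppose (6) holds with probability at least $3/4$ for every $\Lambda\in\mathcal L(\delta)$ and every $A$ with singular values in $[1/\kappa,1]$. Then*

$$N\ge\tfrac18\log_3(\kappa/\delta)-3.$$

## 5 Conclusions

With one step size, predetermined schedules can improve the local speed of the equivariant strong-uncorrelating algorithm only polynomially. With two, a random schedule makes the dependence on the gap logarithmic, in fixed dimension and for coefficients bounded away from zero. For computing the normalized transform without prior knowledge of the mixture, this dependence is optimal.

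Theorem 1 is local, and it does not rule out a tied schedule that quickly reaches a fixed accuracy without contracting near a solution. The best dependence on $m$ and $\lambda_0$, and the need for randomness in Theorems 2 and 3, also remain open. The results do not concern the sample-by-sample algorithm of [1].

## Appendix

Matrix norms are Frobenius norms. The letter $K$ and the constants in $O(\cdot)$ depend only on $m$, $\lambda_0$ and $p$, and may change from line to line. The logarithmic measure of $S\subset(0,\infty)$ is $\int_S dt/t$.

**Linearization.** In (5), relabel the sources so that $\Pi=I$, leaving $\Lambda$ unordered. At a real diagonal matrix $C=\operatorname{diag}(c_i)$, one step gives $c_i^+=h_ic_i$, where $h_i=\alpha-(\mu+\nu\lambda_i)c_i^2$. For $i<j$, put $u=C_{ij}/c_i$ and $v=C_{ji}/c_j$. To first order,

$$(CC^H)_{ij}=c_ic_j(u+\bar v),\qquad (C\Lambda C^T)_{ji}=c_ic_j(\lambda_ju+\lambda_iv).$$

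Different pairs therefore decouple, and

$$u^+=u-\frac{\mu c_j^2}{h_i}(u+\bar v),\qquad
v^+=v-\frac{c_i^2}{h_j}\left[\mu(\bar u+v)+\nu(\lambda_ju+\lambda_iv)\right]. \tag{7}$$

Since $F$ preserves diagonal matrices, the limit superior in (5) is the operator norm of the composed maps (7) in the norm $\max(|u|,|v|)$, maximized over pairs.

The first lemma uses a multiplicative version of Pólya's interval-shifting argument [15].

**Lemma 1.** *Let $q$ be a complex polynomial of degree at most $n$ with $q(0)=1$, and let $0<\varepsilon<1$. If the set $\{t>0:\min(|q(t)|,|q(-t)|)\le\varepsilon\}$ has logarithmic measure at least $\ell>0$, then $n\ge\frac12(e^{\ell/2}-1)\ln(1/\varepsilon)$.*

*Proof.* Write $q(t)=\prod(1-t/z_k)$. For $t>0$ we have $|1\pm t/z|\ge|1-t/|z||$. We may thus replace the zeros by their moduli and consider $S=\{t>0:|q(t)|\le\varepsilon\}$. This is a finite union of disjoint compact intervals. Each contains a zero, because $\ln|q|$ is strictly concave away from the zeros.

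Suppose there are at least two intervals, and let $I$ be the last. Choose $\sigma<1$ so that the left end of $\sigma I$ is the right end of the preceding interval. Multiply the zeros in $I$ by $\sigma$ to obtain $\tilde q$.

For $t$ in an earlier interval and a moved zero $z$, we have $t\le\sigma z$, so $|1-t/(\sigma z)|\le|1-t/z|$. Hence $|\tilde q(t)|\le|q(t)|$. For $t\in I$ and an unmoved zero $z$, we have $\sigma t\ge z$, so $|1-\sigma t/z|\le|1-t/z|$. Hence $|\tilde q(\sigma t)|\le|q(t)|$.

The new sublevel set contains the earlier intervals and $\sigma I$, so its logarithmic measure is no smaller. It has fewer components, since each component contains a zero. Repeating the operation gives a single interval $[a,b]$ with $b/a\ge e^\ell$. Chebyshev's bound on the growth of a polynomial outside an interval now yields

$$1\le\varepsilon\left(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\right)^n\le\varepsilon\exp\left(\frac{2n}{e^{\ell/2}-1}\right).\qquad\square$$

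**Proof of Theorem 1.** Under a tied schedule, the trajectory of $C_\Pi$ is $s_kC_\Pi$, where $s_0=1$ and $s_{k+1}=s_k(\alpha_k-\mu_ks_k^2)$. If some $s_k$ vanishes, then $\rho=\infty$. Otherwise put $\beta_k=\mu_ks_k^2/(\alpha_k-\mu_ks_k^2)$, which does not depend on $\Lambda$.

Let $w_i=1/(1+\lambda_i)\in[1/2,1]$. By (7), the real and imaginary parts of $(u/w_j,\,v/w_i)^T$ are multiplied by $I-\beta_kJ_R$ and $I-\beta_kJ_I$, respectively, where

$$J_R=\begin{pmatrix}w_j&w_i\\1&1\end{pmatrix},\qquad
J_I=\begin{pmatrix}w_j&-w_i\\1-2w_j&1\end{pmatrix}.$$

(The imaginary block differs from that in [1, Eq. (24)] because of the placement of a conjugate in [1, Eq. (23)]. The stability conclusion is the same.)

For $t\in[\delta,1/24]$, give two sources the values $w=5/8\pm t$. Their circularity coefficients lie in $[1/2,5/7]$ and differ by at least $2t$. Fix the remaining coefficients in $[3/4,1]$ with gaps at least $\delta$. This defines $\Lambda_t\in\mathcal L(\delta)$. By Fubini's theorem, some realization of the schedule has $\rho(\Lambda_t)\le\varepsilon$ on a set of logarithmic measure at least $\theta\ln(1/(24\delta))$.

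Let $J(t)$ be $J_R$ with $w_j=5/8+t$ and $w_i=5/8-t$, and define

$$q(t)=(1,0)\prod_k\left(I-\beta_kJ(t)\right)(1,-1)^T.$$

Then $\deg q\le N$, and $q(0)=1$ because $J(0)(1,-1)^T=0$. In any output order, the real block of the chosen pair is $J(t)$ or $J(-t)$. Since $w_i,w_j\in[1/2,1]$, we obtain $\min(|q(t)|,|q(-t)|)\le2\rho(\Lambda_t)$. Lemma 1 gives the lower bound.

For the converse, use the natural order and recursion (2), so that $s_k=1$ and $\beta_k=\mu_k$. Both blocks have trace in $[3/2,2]$, and

$$\delta/4\le\det J_R=w_j-w_i\le\det J_I=w_i+w_j-2w_iw_j\le1/2.$$

The eigenvalues of each block are therefore real, lie in $[\delta/8,2]$, and differ by at least $1/2$. The spectral projectors are bounded by an absolute constant. Taking the $1/\mu_k$ to be the Chebyshev nodes of $[\delta/8,2]$ gives $\rho\le O(1)e^{-cN\sqrt\delta}$ for an absolute $c>0$. $\square$

The larger eigenvalue of $J_R$ is at least $1$, and the smaller is at most $\lambda_i-\lambda_j$. This also gives the order $1/\delta$ stated in the Introduction for a constant step size.

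**Auxiliary results for the upper bounds.** In the following lemmas, $\Lambda$ is any diagonal matrix with entries in $[\lambda_0,1]$, and no gap is assumed. Put $B=C\Lambda^{1/2}$ and $E=BB^T-I$. In these coordinates,

$$\mathsf P_\eta(B)=(I-\eta\operatorname{tri}[E])B,\qquad
\mathsf R_\eta(B)=\left(I+\eta(I-B\Lambda^{-1}B^H)\right)B.$$

**Lemma 2.** *Let $\eta_0=1/(9m^2)$ and $0<\sigma,\zeta\le1$. Let $B$ be real with singular values in $[\sigma,1]$, and let $B^\natural$ be the Gram–Schmidt orthonormalization of its rows. The iterates of $B$ under $\mathsf P_{\eta_0}$ have squared norm at most $2m$. From step $K\log(2/(\sigma\zeta))$ on, they are within $\zeta$ of $B^\natural$.*

*Proof.* Write $\eta=\eta_0$, $Z=\operatorname{tri}[E]$ and $x=\|B\|^2$. If $x\le2m$, then $\|Z\|\le3m$. Also,

$$\operatorname{tr}(ZBB^T)=\|Z\|^2+\operatorname{tr}E=\|\operatorname{tri}[BB^T]\|^2-x\ge x^2/m-x.$$

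Thus $x^+\le x(1+3\eta-2\eta x/m)$. Considering $x\le3m/2$ and $x\ge3m/2$ separately gives $x^+\le2m$.

Let $V=\operatorname{tr}E-\ln\det(I+E)\ge0$. Initially $V\le2m\ln(1/\sigma)$. Since $|\eta E_{ii}|\le1/2$, the inequality $-\ln(1-z)\le z+z^2$ gives

$$V^+-V\le-2\eta\|Z\|^2+\eta^2(2m+2)\|Z\|^2\le-\tfrac\eta2\|E\|^2.$$

The same inequality gives $\|E\|^2\ge\min(1/4,V)$. Hence $V$ decreases by a constant per step until it reaches $1/4$, and geometrically afterwards. For small $V$ we have $\|E\|\le K\sqrt V$.

Each step multiplies $B$ on the left by a lower triangular matrix with positive diagonal. Every iterate is therefore $LB^\natural$, where $L$ is the Cholesky factor of $I+E$. Finally, $\|L-I\|\le K\|E\|$ for small $E$. $\square$

For complex $B$, the step $\mathsf P_{1/2}$ gives $E^+=\frac12(E-\operatorname{diag}E)+O(\|E\|^2)$. Fix a sufficiently small $r=r(m)>0$. Then $\|E^+\|\le\frac23\|E\|$ whenever $\|E\|<4r$.

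The composition of $J$ such steps has the form $\pi_J(B)=L_J(E)B$, where $L_J$ is lower triangular and polynomial in the entries of $E$. On $\|E\|<4r$, the $L_J$ converge uniformly to a holomorphic function $L$, with error $O((2/3)^J)$. By Cauchy's estimates, their derivatives converge at the same rate on $\|E\|\le3r$.

The limit map $\pi(B)=L(E)B$ takes values in $\mathcal O=\{B:BB^T=I\}$ and fixes $\mathcal O$ pointwise. From $L(I+E)L^T=I$ we obtain

$$L(E)=I-\Phi(E)+O(\|E\|^2),\qquad \Phi(E)=\operatorname{tri}[E]-\tfrac12\operatorname{diag}E. \tag{8}$$

Put $\mathcal K_M=\{B:\|E\|\le2r,\ \|B\|\le M\}$.

**Lemma 3.** *For each $M\ge2\sqrt m$ there is a finite block $\mathsf G$ of steps $\mathsf R_\eta$ and $\mathsf P_{1/2}$, depending only on $m$, $\lambda_0$ and $M$, that maps $\mathcal K_M$ into itself and satisfies $\|\operatorname{Im}\mathsf G(B)\|\le\frac12\|\operatorname{Im}B\|$ there.*

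*Proof.* Constants in this proof may depend on $M$. If a map $f$ commutes with complex conjugation and is $c$-Lipschitz on a conjugation-invariant set, then

$$\|\operatorname{Im}f(B)\|=\tfrac12\|f(B)-f(\bar B)\|\le c\|\operatorname{Im}B\|. \tag{9}$$

Choose $M'$ so that $\pi(\mathcal K_M)\subset\mathcal O'=\{B\in\mathcal O:\|\operatorname{Im}B\|\le M'\}$. For $B=X+\mathrm iY\in\mathcal O$, we have $X^TX=I+Y^TY$, and $Z=Y^TX$ is antisymmetric. In particular $\|B\|^2=m+2\|Y\|^2$, so $\mathcal O'$ is compact.

Take $\eta>0$ small enough that $\mathsf R_\eta$ maps $\mathcal O'$ into $\{\|E\|\le2r\}$, and let $H=\pi\circ\mathsf R_\eta$. Write $I-B\Lambda^{-1}B^H=S-\mathrm iD$ with $S,D$ real. Then $S$ is symmetric and $D=Y\Lambda^{-1}X^T-X\Lambda^{-1}Y^T$. The step $\mathsf R_\eta$ produces $E=2\eta S+O(\eta^2)$, so (8) gives

$$H(B)=B+\eta(\Omega-\mathrm iD)B+\eta^2f_\eta(B),\qquad \Omega=S-2\Phi(S)=-\Omega^T.$$

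The Taylor remainder $f_\eta$ commutes with conjugation and is Lipschitz on $\mathcal O'$, uniformly in $\Lambda$ and small $\eta$. By (9),

$$\operatorname{Im}H(B)=Y+\eta(\Omega Y-DX)+O(\eta^2\|Y\|).$$

Now $\operatorname{tr}(Y^T\Omega Y)=0$. Since $\Lambda^{-1}\succeq I$, we also have

$$\operatorname{tr}(Y^TDX)=\operatorname{tr}\left(\Lambda^{-1}(I+Y^TY)Y^TY\right)+\operatorname{tr}(Z^T\Lambda^{-1}Z)\ge\|Y\|^2.$$

As $\|D\|=O(\|Y\|)$, a small fixed $\eta$ gives $\|\operatorname{Im}H(B)\|^2\le(1-\eta)\|Y\|^2$. In particular, $H$ maps $\mathcal O'$ into itself.

Applying (9) to $\pi$, we can now fix $n$ so that $\|\operatorname{Im}H^n(\pi(B))\|\le\frac14\|\operatorname{Im}B\|$ on $\mathcal K_M$. The values of $H^n\circ\pi$ have $E=0$ and squared norm at most $m+M^2/8<M^2$. They therefore lie in a fixed compact subset of the interior of $\mathcal K_M$.

Define $\mathsf G$ by replacing every $\pi$ in $H^n\circ\pi$ with $\pi_J$. As $J\to\infty$, the difference $\mathsf G-H^n\circ\pi$ tends to zero in $C^1$ on a neighborhood of $\mathcal K_M$, uniformly in $\Lambda$. For a large fixed $J$, the block $\mathsf G$ maps $\mathcal K_M$ into itself and the difference is $\frac14$-Lipschitz there. Apply (9) to this difference. $\square$

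**Lemma 4.** *Let $\gamma>0$, let $x_1,\dots,x_m\in[\gamma,1/2]$ differ pairwise by at least $\gamma$, and suppose $3^n\gamma\ge1$. Let $s$ be uniform on $[1/2,1]$, and put $g_i=\sin(3^n\arcsin(sx_i))$. For $0<\tau<1$, with probability at least $1-15m^2\tau$,*

$$|g_i|\ge\tau\quad\text{and}\quad\big|\ln|g_i|-\ln|g_j|\big|\ge\tau^2/2\qquad\text{for all }i\ne j. \tag{10}$$

*Proof.* Put $\psi_i(s)=3^n\arcsin(sx_i)$, so that $\psi_i'=3^nx_i(1-s^2x_i^2)^{-1/2}$. The derivative of $x(1-s^2x^2)^{-1/2}$ with respect to $x$ lies in $[1,2]$ on $[0,1/2]$. Hence each of the $m^2$ functions $\psi_i$ and $\psi_i\pm\psi_j$ $(i<j)$ is monotone, with absolute derivative between $d$ and $2d$ for some $d\ge1$ depending on the function.

The range of such a function $\psi$ has length at most $d$. The set where $|\sin\psi|<\tau$ is thus covered by at most $d/\pi+2$ intervals of length at most $\pi\tau/d$, and its probability is at most $15\tau$. Outside the union of these events, $|g_i|\ge\tau$ and

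$$|g_i^2-g_j^2|=|\sin(\psi_i+\psi_j)\sin(\psi_i-\psi_j)|\ge\tau^2.$$

Since $g_i^2\le1$, (10) follows. $\square$

We can now specify Stages 3–6.

- Stage 3 applies $\mathsf G$ a total of $n_3$ times, followed by $\pi_J$.
- Stage 4 scales by $s\sqrt{\lambda_0}/4$, with $s$ uniform on $[1/2,1]$, and then applies $\mathsf T$ a total of $\lceil\log_3(1/\gamma)\rceil$ times, where $\gamma=\sqrt{\lambda_0}\,\delta/16$.
- Stage 5 applies $\mathsf R_{-1}$ a total of $n_5$ times. We write $\omega=3^{n_5}$.
- Stage 6 repeats $\mathsf P_{\eta_0}$.

A step $(\alpha,\mu,0)$ maps $O\operatorname{diag}(g_i)$ to $O\operatorname{diag}(\alpha g_i-\mu g_i^3)$. Stages 4 and 5 therefore map $O\Lambda^{-1/2}$ to $O\operatorname{diag}(g_i^\omega)$, with $g_i$ as in Lemma 4 and $x_i=\frac14\sqrt{\lambda_0/\lambda_i}$. For $\Lambda\in\mathcal L(\delta)$, these $x_i$ lie in $[2\gamma,1/4]$ and differ pairwise by at least $2\gamma$.

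**Proof of Theorem 2.** At $C_\Pi$, the matrix $B$ is real with singular values in $[\sqrt{\lambda_0/2},1]$. By Lemma 2, a constant number of steps $\mathsf P_{\eta_0}$ takes it into the interior of $\mathcal K_M$ with $M=2\sqrt m$. Follow these steps by Stages 3–6. Put $\zeta=\delta\varepsilon/K_1$, where $K_1$ is a sufficiently large constant.

Relabel the sources so that the unperturbed trajectory is $\operatorname{diag}(c_i)$. A dot denotes the first-order response to an off-diagonal initial perturbation of unit interference.

At the end of Stage 3, Lemma 3 and (9) give $\|\operatorname{Im}\dot B\|\le K2^{-n_3}$. Since $\pi(B)^T\pi(B)=I$ identically, the derivative of $\pi_J(B)^T\pi_J(B)$ is $O((2/3)^J)$. Using $B^HB=B^TB-2\mathrm i(\operatorname{Im}B)^TB$, we see that $Q=C^HC$ satisfies

$$\|\dot Q\|\le K2^{-n_3}+K^{n_3+1}(2/3)^J.$$

Choose first $n_3$ and then $J$, both $O(\log(1/\zeta))$, so that $\|\dot Q\|\le\zeta$ and $|c_i^2-1/\lambda_i|\le\zeta$. At this point $|c_i^2-c_j^2|\ge\delta/2$ and $\|\dot C\|\le\zeta^{-K}$. These bounds hold in every output order.

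Lemma 4 applies to $x_i=\sqrt{\lambda_0}|c_i|/4$ with $\tau=p/(15m^2)$, so (10) holds with probability at least $1-p$. The scalar trajectory of each source does not depend on the output order. We may therefore choose $\Pi$ in (5) so that $|g_1|>\dots>|g_m|$.

For $i<j$, define

$$a=\frac{c_i^2u+c_j^2\bar v}{c_i^2-c_j^2},\qquad
b=\frac{c_ic_j(u+\bar v)}{c_i^2-c_j^2},\qquad\text{so that}\quad u=a-\frac{c_j}{c_i}\,b.$$

The numerators are the first-order $(i,j)$ entries of $C^HC$ and $CC^H$. Stages 4 and 5 apply one real polynomial $f$ to both of these matrices. They multiply both numerators and the denominator by the same factor $(f(c_i^2)-f(c_j^2))/(c_i^2-c_j^2)$, which is nonzero by (10). Thus $a$ and $b$ are unchanged, and at the end of Stage 5,

$$|u|\le\frac{2\zeta}{\delta}+e^{-\omega\tau^2/2}\,\frac{\zeta^{-K}}{\delta}.$$

A deterministic choice of $\omega=O(\log(1/\zeta))$ gives $|u|\le\lambda_0\varepsilon/2$.

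In Stage 6, (7) shows that $u$ is constant and that $z=\lambda_ju+\lambda_iv$ obeys

$$z^+=\left(1-\eta_0\lambda_ic_i^2/h_j\right)z.$$

Apply Lemma 2 with $\sigma=\sqrt{\lambda_0}\,\tau^\omega$. After $O(\omega)$ steps, all $\lambda_ic_i^2$ remain so close to $1$ that this multiplier lies in $[0,1-\eta_0/2]$. By then, $O(\log(1/\zeta))$ steps with bounded gains have been taken along a bounded trajectory, so $|z|\le\zeta^{-K}$.

A further $O(\log(1/\zeta))$ steps give $|z|\le\lambda_0\varepsilon/2$, and hence $|v|\le\varepsilon$. The final diagonal matrix is invertible, so $\rho(\Lambda)\le\varepsilon$. $\square$

Theorem 3 needs one more lemma, because the steps $\mathsf P_\eta$ can diverge from a complex starting point.

**Lemma 5.** *For each $p\in(0,1)$ there are $M\ge2\sqrt m$, numbers $\eta,\zeta_0\in(0,1)$ and an integer $n_2$, all depending only on $m$, $\lambda_0$ and $p$, with the following property. For every $\Lambda$ and a Haar unitary $U$, with probability at least $1-p$, applying $\mathsf P_\eta$ a total of $n_2$ times takes every $B$ within $\zeta_0$ of $U\Lambda^{1/2}$ into $\mathcal K_M$.*

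*Proof.* Consider the flow $dB/dt=-\operatorname{tri}[E]B$ with $B(0)=U\Lambda^{1/2}$. With the bilinear form $(a,b)=ab^T$, its rows satisfy

$$\frac{db_k}{dt}=b_k-\sum_{j\le k}(b_k,b_j)b_j.$$

The leading principal minors of $U\Lambda U^T$ are almost surely nonzero. Indeed, they are real-analytic on the connected unitary group and are nonzero at $U=I$.

We show by induction on $k$ that, almost surely, the first $k$ rows exist for all $t\ge0$ and converge to vectors that are orthonormal for $(\cdot,\cdot)$. Assume this for $k-1$, and solve the linear equation

$$\frac{da}{dt}=a-\sum_{j<k}(a,b_j)b_j,\qquad a(0)=b_k(0).$$

If the initial $k$th row is multiplied by $z$ with $|z|=1$, its trajectory is $a/\sqrt\varphi$ for a continuous branch of the square root, where

$$\varphi(t)=z^{-2}+2\int_0^t(a,a)\,dt'.$$

The integral term is real-analytic and vanishes at $t=0$, so it has modulus one at only countably many times. Thus $\varphi$ never vanishes, except for countably many $z$. Haar measure is invariant under a change of phase of one row. By Fubini's theorem, $b_k$ almost surely exists for all time.

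The span $\mathcal V$ of the first $k-1$ rows is constant, and their limits form an orthonormal basis of it. Write $e^{-t}a=a_\perp+a_\parallel$, with $a_\parallel\in\mathcal V$ and $(a_\perp,\mathcal V)=0$. Then $a_\perp$ is constant, while $da_\parallel/dt=-(I+o(1))a_\parallel$ on $\mathcal V$. Hence $a_\parallel\to0$ and $e^{-2t}\varphi\to(a_\perp,a_\perp)$. This limit is a ratio of consecutive leading minors of $U\Lambda U^T$, so it is nonzero. Therefore $b_k\to\pm a_\perp/\sqrt{(a_\perp,a_\perp)}$, which completes the induction. In particular, $E(t)\to0$ almost surely.

Let $\mathcal S_n$ be the set of $(U,\Lambda)$ whose trajectory reaches $\|E\|<r$ before time $n$, with $\|B\|<n$ up to and including that moment. These sets are open and increasing. The Haar measure of the section of $\mathcal S_n$ at $\Lambda$ is lower semicontinuous in $\Lambda$ and increases to one. By compactness of $[\lambda_0,1]^m$, a single $n$ makes this measure exceed $1-p$ for all $\Lambda$.

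Along the flow, $dE/dt=-E-\operatorname{diag}E+O(\|E\|^2)$. Since $r$ is small, $\|E\|$ decays at rate at least $1/2$ once it is below $r$. After that time, $\|B\|$ grows by a factor of at most $e^{2r}\le2$. On $\mathcal S_n$ we thus have $\|B(t)\|\le2n$ throughout, and $\|E(n)\|<r$.

The step $\mathsf P_\eta$ is Euler's method for this flow. Its error on $[0,n]$ tends to zero with $\eta$ and the initial error, uniformly over these bounded trajectories. Take $M=2n+2\sqrt m$ and $\eta=n/n_2$, with $n_2$ large and $\zeta_0$ small. $\square$

**Proof of Theorem 3.** We first analyze Stages 4–7 from an exact starting value $C=O\Lambda^{-1/2}$, where $O$ is an arbitrary real orthogonal matrix. We then show that Stages 1–3 come close enough to such a value. Put $\varepsilon'=\varepsilon/K_1$ with $K_1$ large, and let $\tau=p/(45m^2)$.

*Stages 4 and 5.* By Lemma 4, (10) fails with probability at most $p/3$. Assume that it holds. Let $l_0$ be the least nonnegative integer with $3^{l_0}\tau^2>2\ln(1/\varepsilon')$. Independently of $s$, choose $n_5$ uniformly among the $\lceil3\cdot4^m/p\rceil$ consecutive integers starting at $l_0$. Padding with identity steps makes the length of the schedule deterministic. We have $\omega=O(\log(1/\varepsilon'))$, and Stage 5 ends at

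$$B=O\operatorname{diag}(\lambda_i^{1/2}g_i^\omega).$$

For $\mathcal I\subset\{1,\dots,m\}$, let $\Delta_{\mathcal I}$ be the minor of $B$ with columns $\mathcal I$ and the first $|\mathcal I|$ rows. Whether it vanishes does not depend on $\omega$. Suppose that $\mathcal I$ and $\mathcal I'$ differ by one exchange and have nonzero minors. By (10), $\ln|\Delta_{\mathcal I}/\Delta_{\mathcal I'}|$ is an affine function of $\omega$ whose slope has modulus at least $\tau^2/2$.

Possible values of $\omega$ differ by at least $2\cdot3^{l_0}$. Hence at most one of them puts $|\Delta_{\mathcal I}/\Delta_{\mathcal I'}|$ in $[\varepsilon',1/\varepsilon']$. There are at most $4^m$ pairs of sets. With probability at least $1-p/3$, none of these ratios lies in that interval.

On this event, fix $k$ and choose $\mathcal I$ of size $k$ with $|\Delta_{\mathcal I}|$ maximal. Every minor obtained by one exchange has modulus at most $\varepsilon'|\Delta_{\mathcal I}|$. By Cramer's rule, the span of the first $k$ rows has a basis

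$$e_i+\sum_{j\notin\mathcal I}z_{ij}e_j\quad(i\in\mathcal I),\qquad |z_{ij}|\le\varepsilon',$$

where the $e_i$ are the coordinate vectors. Its orthogonal projector is therefore within $K\varepsilon'$ of a diagonal matrix.

If $o_k$ is row $k$ of $B^\natural$, then $o_k^To_k$ is the difference of two consecutive projectors. Any product of two different entries of $o_k$ is thus $O(\varepsilon')$. Some entry has modulus at least $m^{-1/2}$, so all the others are $O(\varepsilon')$. Since $B^\natural$ is orthogonal, it is within $K\varepsilon'$ of a signed permutation matrix $\Pi$.

*Stages 6 and 7.* Apply Lemma 2 with $\sigma=\sqrt{\lambda_0}\,\tau^{\omega_{\max}}$, where $\omega_{\max}$ is the largest possible value of $\omega$. After $O(\log(1/\varepsilon'))$ steps, $\|C-\Pi\Lambda^{-1/2}\|\le K\varepsilon'$. The unitary polar factor of $C$ is then within $K\varepsilon'$ of $\Pi$. Scale by $\sqrt{\lambda_0}/2$, which puts the singular values in $[\sqrt{\lambda_0}/4,1]$.

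The step $\mathsf R_{1/2}$ preserves the polar factor and maps each singular value $g\in(0,1]$ to $g(3-g^2)/2\in(0,1]$. It multiplies $g$ by at least $11/8$ when $g\le1/2$, and it multiplies $1-g$ by at most $3/4$ when $g\ge1/2$. For large $K_1$, a further $O(\log(1/\varepsilon))$ steps therefore give $\|C-\Pi\|\le\varepsilon/2$.

*Tolerance to an inexact start.* Stages 4–7 have total length $N'=O(\log(1/(\delta\varepsilon)))$. The trajectories just described lie in a ball whose radius depends only on $m$ and $\lambda_0$. On the ball with radius larger by one, every step is $K_2$-Lipschitz for some constant $K_2\ge2$. An error of at most $\zeta=\frac\varepsilon2K_2^{-N'}$ at the start of Stage 4 thus changes the final matrix by at most $\varepsilon/2$. Note that $\log(1/\zeta)=O(\log(1/(\delta\varepsilon)))$.

*Stages 1–3.* The unitary polar factor $U$ of $C(0)=W(0)A$ is Haar-distributed. By the bounds above for $\mathsf R_{1/2}$, Stage 1 brings $B$ within $\zeta_0$ of $U\Lambda^{1/2}$ in $O(1+\log\kappa)$ steps. Lemma 5, applied with $p/3$, shows that Stage 2 reaches $\mathcal K_M$ with probability at least $1-p/3$.

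After $n_3$ blocks $\mathsf G$, Lemma 3 and (9) give $\pi(B)=X+\mathrm iY$ with $\|Y\|\le K2^{-n_3}$. Since $X^TX=I+Y^TY$, the matrix $\pi(B)$ is within $K2^{-n_3}$ of the real orthogonal polar factor $O$ of $X$. Stage 3 therefore ends with

$$\|C-O\Lambda^{-1/2}\|\le K\left(2^{-n_3}+(2/3)^J\right)\le\zeta$$

for suitable $n_3,J=O(\log(1/\zeta))$.

The matrix $O$ is independent of $s$ and $n_5$, so the analysis of Stages 4–7 applies conditionally on it. The three failure probabilities sum to at most $p$, and the total length is $O(\log(\kappa/(\delta\varepsilon)))$. $\square$

**Proof of Theorem 4.** For $t\in[\delta,1/24]$, let two circularity coefficients equal $5/8\pm t$, and fix the others in $[3/4,1]$ as before. Consider the mixing matrices $A_0=I$ and $A_1$, where $A_1$ is the rotation through $\pi/4$ in the plane of these two sources. In both cases $R=I$ and $P$ is affine in $t$. The two expressions for $P$ agree at $t=0$.

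Run both instances with the same schedule and initial matrix. Both satisfy (6) with probability at least $1/2$. By Fubini's theorem, some realization succeeds on both for a set of $t$ of logarithmic measure at least $\frac12\ln(1/(24\delta))$.

For this realization, the outputs $W_0(t)$ and $W_1(t)$ are polynomials in the real variable $t$ that agree at $t=0$. A step raises a degree $d$ to at most $3d+1$, so their degrees are less than $3^N/2$.

Let $f(W)=\sum_{i,j}W_{ij}^4$. For every signed permutation matrix $\Pi$, we have $f(\Pi A_l^T)=m-l$ for $l=0,1$. On success,

$$|f(W_l(t))-(m-l)|\le4(1+\varepsilon)^3m\varepsilon\le1/4.$$

The common value $z=f(W_0(0))=f(W_1(0))$ is at distance at least $1/2$ from $m-l$ for some $l$. For this $l$, the polynomial

$$q(t)=\frac{f(W_l(t))-(m-l)}{z-(m-l)}$$

has degree at most $2\cdot3^N$, equals one at $t=0$, and has modulus at most $1/2$ on the success set. Lemma 1 gives $6\cdot3^N+1\ge(24\delta)^{-1/4}$.

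Next fix $\Lambda$, and take $A=\operatorname{diag}(t,1,\dots,1)$ for $t\in[1/\kappa,1]$. By (4), $C(N)$ is a polynomial in $t$ of degree at most $3^N$, and its first column vanishes at $t=0$. The polynomial $q(t)=1-\sum_iC_{i1}(N)^2$ therefore equals one at $t=0$. On success, $|q(t)|\le2\varepsilon+\varepsilon^2\le1/2$. Some realization succeeds on a set of logarithmic measure at least $\frac34\ln\kappa$. Lemma 1 gives $6\cdot3^N+1\ge\kappa^{3/8}$, and this also holds trivially when $\kappa=1$.

Combining the two bounds gives $7\cdot3^N\ge(\kappa/(24\delta))^{1/8}$, which implies the theorem. $\square$
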